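# Lower bounds for the Elimination algorithm in the problem of optimal stopping with random rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the number of rounds used by Sonin's Elimination algorithm on a finite Markov chain when all states that fail the one step test are removed simultaneously. The first of our two theorems is a lower bound for each individual chain. If from some initial state the chain visits at least $N$ distinct states with probability at least $1/2$, and the rewards are independent and uniform on $[0,1]$, then at least $c\log N$ rounds are needed with probability tending to one as $N\to\infty$. The second theorem concerns arbitrary rewards in $[0,L]$ perturbed by independent copies of a log-concave random variable $\xi$ with nonnegative mean. Up to absolute constants, the largest expected number of rounds over all such problems with $n$ states is $\log n+n\Pr(\xi>b)$, where $\mathbf E(\xi-b)^+=L/n$.

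**Key words:** Markov chain, optimal stopping, elimination algorithm, policy iteration, lower bound, smoothed analysis

## 1 Introduction

The Elimination algorithm (EA) of Sonin (1999) solves the optimal stopping problem (OSP) for a finite Markov chain exactly. It removes states at which one more step is better than stopping, passes to the chain observed on the remaining states, and repeats. Sonin bounded the number of steps by the number of states. He also noted, for random walks, that many states can be removed in parallel. We call a step that removes all eligible states a *round*, and ask how far the linear bound can be improved in this way.

The rounds of the EA coincide with the steps of the policy iteration of Howard (1960), started from the rule that stops everywhere, and of the forward improvement iteration of Irle (2006). In numerical analysis the same iteration is known as a Newton, or active set, method for the obstacle problem; see Hintermüller, Ito and Kunisch (2002) and Bokanowski, Maroso and Zidani (2009). Its worst case is linear, already for the American put (Reisinger and Witte (2012)). On the other hand, Christensen, Irle and Lemburg (2022) note that few iterations often suffice in numerical examples.

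A standard way to study such a gap is to take random data, or to perturb arbitrary data randomly as in the smoothed analysis of Spielman and Teng (2004). For general Markov decision processes Howard's method remains superpolynomial under perturbation (Christ and Yannakakis (2023)). For deterministic games, algorithms of polynomial smoothed complexity were obtained by Loff and Skomra (2026) and by Asadi, Chatterjee and Luo (2026). For the OSP the question is the exact sublinear order. The closest earlier work that we know of is that of Damerow et al. (2012) on the number of records in a perturbed sequence. Records give lower bounds for the EA when the chain moves deterministically along a line, but they do not describe a chain that branches and returns.

Our first goal is a lower bound that no choice of the chain can avoid. Suppose that from some state the chain visits at least $N$ distinct states with probability at least $1/2$, and that the rewards are independent and uniform on $[0,1]$. Theorem 1 shows that $c\log N$ rounds are then needed with high probability. In particular, *every* irreducible chain on $n$ states needs $c\log n$ rounds for such rewards. One might have expected a well chosen chain to do much better. The method is of Newton type, and for an irreducible chain the task is only to locate the largest of $n$ numbers, which takes $O(\log\log n)$ rounds of $n$ comparisons (Valiant (1975)).

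Our second goal is the exact smoothed complexity of the EA. Theorem 2 gives it, up to absolute constants, when the rewards are perturbed by independent, identically distributed log-concave noise with nonnegative mean. The transition probabilities are arbitrary and are not perturbed. For rewards in $[0,1]$ and noise of size $\sigma\in[3/n,1]$, the order is $\log n+\sigma^{-1}\sqrt{\log(n\sigma)}$ if the noise is Gaussian, but $\sqrt{n/\sigma}$ if it is uniform.

Section 2 contains the definitions. In Section 3 we derive Theorem 1 from Lemma 1, which is proved in Section 4. In Section 5 we state Theorem 2 and derive its upper bound from Lemma 2, which is proved in Section 6. Section 7 gives the example that attains this bound. Logarithms are natural, and constants are not optimized.

## 2 The Elimination algorithm in parallel mode

Let $X$ be a set of $n$ states and let $(Z_i)$ be a Markov chain on $X\cup\{z_*\}$, where $z_*$ is absorbing. The reward function $g$ satisfies $g(z_*)=0$. The state $z_*$ serves to represent discounting and may be unreachable.

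Write $Tf(x)=E_xf(Z_1)$ and $v(x)=\sup_\tau E_xg(Z_\tau)$, the supremum being over finite stopping times. It is classical (Shiryayev (1978)) that $v$ is the least function with $v\ge g$ and $v\ge Tv$, and that $v=\max(g,Tv)$. Moreover, the moment $\tau^*$ of first visit to $S^*=\{v=g\}$ is finite and optimal.

Put $S_0=X\cup\{z_*\}$ and define recursively

$$\tau_t=\min\{i\ge0:Z_i\in S_t\},\qquad v_t(x)=E_xg(Z_{\tau_t}),\qquad S_{t+1}=\{x\in S_t:g(x)\ge Tv_t(x)\}.$$

For $x\in S_t$, the number $Tv_t(x)$ is the expected reward after one step of the chain reduced to $S_t$. Thus $S_t$ is the set left after $t$ rounds. Let

$$R=\min\{t:S_{t+1}=S_t\},\qquad r(x)=\min\{t:x\notin S_t\},$$

with $r(x)=\infty$ if $x$ is never removed. The following facts are standard for policy iteration, and we prove them for completeness.

**Proposition 1.** *(a) Each $\tau_t$ is finite, $g\le v_t\le v_{t+1}\le v$, and $Tv_t\le v_{t+1}$.*

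*(b) $S_t=\{v_t=g\}$, $v_R=v$ and $S_R=S^*$.*

*(c) Suppose that a procedure removes at its $i$-th step only states at which some stopping rule, using at most $k_i$ steps of the current reduced chain, is strictly better than stopping. If the procedure ends with the set $S^*$, then $\sum_i k_i\ge R$.*

*Proof:* A state of maximal reward in a recurrent class is never removed, so $\tau_t<\infty$. We have $v_t\le Tv_t$ outside $S_{t+1}$ and $v_t=g$ on $S_{t+1}$. Optional stopping gives $v_t\le v_{t+1}$. Outside $S_{t+1}$ we have $v_{t+1}=Tv_{t+1}\ge Tv_t$, and on $S_{t+1}$ we have $v_{t+1}=g\ge Tv_t$. This proves (a).

A state removed in round $t+1$ satisfies $v_{t+1}\ge Tv_t>g$, whence $S_t=\{v_t=g\}$. Since $v_R=v_{R+1}\ge\max(g,Tv_R)$, we get $v_R=v$. This proves (b).

For (c), suppose that the current set $S$ contains $S_t$, and let $T_S$ be the averaging operator of the chain reduced to $S$. For $s\ge t$ the function $v_s$ is harmonic outside $S$, so $T_Sv_s=Tv_s$ on $S$. By (a) and induction, the value of the $k$-step problem on $S$ is at most $v_{t+k}$. Hence a step with horizon $k$ removes no state of $S_{t+k}$. The final set therefore contains $S_{k_1+k_2+\cdots}$. ∎

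By (c), a lower bound on $R$ applies to every order of elimination. Looking $k$ steps ahead, as in Remark 3 of Sonin (1999) and in Christensen, Irle and Lemburg (2022), reduces it by a factor of at most $k$.

From now on the rewards on $X$ are random, and the algorithm is applied to their realized values. The symbols $P_x,E_x$ refer to the chain with the rewards fixed. The symbols $\Pr,\mathbf E$ refer to the rewards together with any auxiliary trajectories.

## 3 The lower bound for an arbitrary chain

We call $\ell(x)=1-g(x)$ the *loss* at $x$. The *list* $Y_1,Y_2,\dots$ of a trajectory started in $X$ consists of the distinct states of $X$ that it visits, in the order of first visits. For $A\subset X$, let $\nu_A$ be the number of terms preceding the first term in $A$. If no term is in $A$, then $\nu_A$ is the length of the list.

The next lemma says that a few rounds are unlikely to clear a long initial part of the list. The set $A$ and the number $\alpha$ are included for the sake of the induction.

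**Lemma 1.** *Let $x\in X$ and $A\subset X$, let $m\ge1$ be an integer, and let $\alpha\in[0,1)$ satisfy $\alpha\le1/m$. Let the losses on $A$ be arbitrary fixed numbers in $[0,1]$, and let those on $X\setminus A$ be independent and uniform on $(\alpha,1)$. Then, for a trajectory from $x$ independent of the losses and every $t\ge0$,*

$$\Pr(\nu_A\ge m\ \text{ and }\ Y_1,\dots,Y_m\notin S_t)\le200^t\,m^{-1/4}.\tag{1}$$

We postpone the proof to Section 4.

**Theorem 1 (Lower bound theorem).** *Let $N\ge2$. Suppose that from some initial state the chain visits at least $N$ distinct states of $X$ with probability at least $1/2$. Let the rewards on $X$ be independent and uniform on $[0,1]$. Then*

$$\Pr(R\le t)\le8\cdot200^t\,N^{-1/36},\qquad t=0,1,\dots\tag{2}$$

*In particular, $R>(\log N)/400$ with probability at least $1-8N^{-1/72}$.*

*Proof:* Put $K=\lfloor(N-1)^{1/9}\rfloor$, so that $N>K^9$ and $2K\ge N^{1/9}$. Write $\nu=\nu_\emptyset$ and choose $x$ maximizing $p=P_x(\nu>K^6)$. The strong Markov property at the first visits to the states $Y_{1+iK^6}$ gives $P_z(\nu>K^9)\le p^{K^3}$ for every $z$. Hence $p^{K^3}\ge1/2$, and so $p\ge1-K^{-3}$.

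Start the chain at $x$. Waiting for a loss of at most $K^{-3}$ shows that

$$\mathbf E\,\ell(Z_{\tau^*})=\mathbf E(1-v(x))\le K^{-3}+(1-p)+(1-K^{-3})^{K^6}\le3K^{-3}.$$

If one of $Y_1,\dots,Y_K$ lies in $S^*$, then $Z_{\tau^*}$ is among these states. In that case either one of them has loss at most $K^{-2}$, or $\ell(Z_{\tau^*})>K^{-2}$. These two events have probabilities at most $1/K$ and $3/K$. Also $P_x(\nu<K)\le1/K$.

Thus, with probability at least $1-5/K$, we have $\nu\ge K$ and $Y_1,\dots,Y_K\notin S^*$. On the event $R\le t$ we have $S_t=S^*$. Lemma 1 with $A=\emptyset$ and $\alpha=0$ now gives

$$\Pr(R\le t)\le5/K+200^tK^{-1/4}\le8\cdot200^tN^{-1/36}.$$

The last assertion follows from $(\log200)/400<1/72$. ∎

*Remark 1:* For an irreducible chain on $X$ one can take $N=n$. Theorem 2 with $L=0$ shows that the order $\log n$ is then exact for every such chain.

*Remark 2:* Some condition on the law of the rewards is necessary. Let all transition probabilities on $X$ equal $1/n$, and let $g(x)=e^{1/U_x}$ with independent $U_x$ uniform on $[0,1]$. With probability tending to one the largest reward exceeds $n$ times the second largest, and then $R=1$. We have not proved an analogue of Theorem 1 for Gaussian or exponential rewards.

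*Example 1:* Consider the symmetric random walk on a cycle of length $n$ with discount factor $1-\varepsilon$, where $\varepsilon\le1/4$. Without discounting, the expected time to see $N\le n$ distinct states is $N(N-1)/2$. So absorption occurs before that time with probability at most $\varepsilon N^2/2$, and Theorem 1 applies with $N=\min(n,\lfloor\varepsilon^{-1/2}\rfloor)$.

## 4 The proof of Lemma 1

A state of small loss can be removed only after many states following it have been removed. We want to repeat this reasoning for those states. The difficulty is that they may all lead straight back to the first state, whose loss is now known to be small. We first show that this is rare along any trajectory.

For $B\subset X$, let $\mu(x,B)$ be the largest integer $i\ge0$ with $P_x(\nu_B\ge i)\ge1/2$. For every integer $k\ge1$,

$$\mathbf 1\{\mu(x,B)<k\}\le2P_x(\nu_B<k).\tag{3}$$

Put $\kappa_k(z,y)=P_z(y\in\{Y_1,\dots,Y_k\})$, so that $\sum_y\kappa_k(z,y)\le k$. Here and below, nonexistent terms of a list are omitted.

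**Proposition 2.** *For all $x\in X$, $B\subset X$ and integers $k,m\ge1$,*

$$E_x\sum_{i\le\nu_B}P_{Y_i}(\nu_B<k)\le k,\tag{4}$$

$$E_x\sum_{i\le m}\Psi(Y_i)\le2mk,\qquad\text{where }\ \Psi(y)=E_y\sum_{j\le m}\kappa_k(Y_j,y).\tag{5}$$

*Proof:* Restart the trajectory at its first visit to $Y_i$ and use the strong Markov property. If $i\le\nu_B$, the restarted trajectory visits $Y_i,\dots,Y_{\nu_B}$ before $B$. Its own value of $\nu_B$ can therefore be less than $k$ for at most $k$ indices $i$. This gives (4).

For $i\le m$, the first $m$ distinct states of the restarted trajectory belong to $\{Y_1,\dots,Y_{2m}\}$. So the left side of (5) is at most

$$E_x\sum_{j\le2m}\sum_{i\le m}\kappa_k(Y_j,Y_i)\le2mk.\qquad∎$$

*Proof of Lemma 1:* For $t=0$ the probability is zero. We assume (1) for $t$ and all admissible data, and prove it for $t+1$. All constructions take place on the event $\Omega=\{\nu_A\ge m\}$.

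*Step 1. The choice of a state.* Let $y$ be the state of least loss among $Y_1,\dots,Y_m$, and let $q=\ell(y)$. Given the trajectory, $y$ is uniform among these $m$ states, and the mean of $q$ is at most $\alpha+1/(m+1)\le2/m$. Put

$$B=A\cup\{z\in X\setminus\{y\}:\ell(z)\le8q\},\qquad B'=B\cup\{y\}.$$

Let $\mathcal F$ be generated by the trajectory, $y$, the set $B$ and the losses on $B'$. Given $\mathcal F$, the losses on $X\setminus B'$, if there are any, are independent and uniform on $(8q,1)$. Define

$$m_1=\min\{\mu(y,B),\ \lfloor1/(8q)\rfloor,\ m\}.$$

*Step 2. A second trajectory.* Start a fresh trajectory at $y$, with list $(Y'_i)$ and counts $\nu'_A,\nu'_B$. If $m_1\ge1$, choose an independent index $I$ uniformly from $\{1,\dots,m_1\}$. On the event $\nu'_B\ge I$ put

$$z=Y'_I,\qquad m_2=\min\{\mu(z,B'),\ m_1\}.$$

Let $G$ be the event that $\nu'_B\ge I$ and that the second trajectory, restarted at its first visit to $z$, has $\nu_{B'}\ge m_2$. Given $\mathcal F$ and all the losses, $G$ has probability at least $1/4$, by the definition of $\mu$. Let $G_0\subset G$ be the event that, in addition, none of the first $m_2$ distinct states of the restarted trajectory is in $S_t$. This additional condition is empty if $m_2=0$.

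Suppose that the losses are such that $y\notin S_{t+1}$, say $r(y)=s+1$ with $s\le t$. Then one step from $y$ of the chain reduced to $S_s$ has expected loss less than $q$. A return to $y$ has loss exactly $q$. By the strong Markov property, the expected loss at the first visit to $S_s\setminus\{y\}$ is therefore also less than $q$.

On $G\setminus G_0$ the second trajectory reaches $S_t\setminus\{y\}\subset S_s\setminus\{y\}$ without leaving $X\setminus B$. So the loss at its first visit to $S_s\setminus\{y\}$ exceeds $8q$. By Markov's inequality, $G\setminus G_0$ has conditional probability at most $1/8$, and $G_0$ has conditional probability at least $1/8$. Consequently, when $m_1\ge1$,

$$\Pr(y\notin S_{t+1}\mid\mathcal F)\le8\Pr(G_0\mid\mathcal F).$$

Now condition on $\mathcal F$, on $I$ and on the second trajectory up to its first visit to $z$. If $m_2\ge1$, then $8q\le1/m_2$, and the induction hypothesis applies with $(z,B',m_2,8q)$ in place of $(x,A,m,\alpha)$.

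Define $M=0$ on $\Omega\cap\{m_1=0\}$, $M=m_2$ on $\Omega\cap\{m_1\ge1,\ \nu'_B\ge I\}$, and $M=\infty$ otherwise. We have shown that

$$\Pr(\Omega,\ y\notin S_{t+1})\le8\cdot200^t\,\mathbf E\max(M,1)^{-1/4}.\tag{6}$$

*Step 3. The variable $M$ is seldom small.* Let $1\le k\le j\le m$ be integers. By (3),

$$\Pr(\Omega,\ m_1<j)\le\Pr(\Omega,\ 8qj>1)+2\Pr(\Omega,\ \nu'_B<j).$$

The first term is at most $16j/m$. If $\nu'_B<j$, then either $\nu'_A<j$, or one of $Y'_1,\dots,Y'_j$ lies in $B\setminus A$. Since $y$ is uniform among $Y_1,\dots,Y_m$, inequality (4) bounds the probability of the first case by $j/m$. Given both trajectories and $q$, each state outside $A\cup\{y\}$ lies in $B$ with probability at most $8q$. So the second case has probability at most $16j/m$. Thus

$$\Pr(\Omega,\ m_1<j)\le50j/m.\tag{7}$$

If $m_1\ge j$ and $M<k$, then $\nu'_B\ge I$ and $\mu(z,B')<k$. By (3),

$$\mathbf 1\{\mu(z,B')<k\}\le2P_z(\nu_B<k)+2\kappa_k(z,y).$$

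When $m_1\ge j$, each value of $I$ has conditional probability at most $1/j$, and $I\le m$. By (4), applied to the second trajectory, the first term contributes at most $2k/j$. The second contributes at most

$$\frac2j\,\mathbf E[\Psi(y);\Omega]\le\frac2{jm}\,E_x\sum_{i\le m}\Psi(Y_i)\le\frac{4k}j,$$

by (5). Taking $j=\lceil\sqrt{km}\,\rceil$ and using (7), we obtain

$$\Pr(M<k)\le50j/m+6k/j\le106\sqrt{k/m}.$$

For $k>m$ the final bound is trivial. It follows that $\Pr(\max(M,1)\le s)\le150\sqrt{s/m}$ for all real $s>0$. Hence

$$m^{1/4}\,\mathbf E\max(M,1)^{-1/4}\le\int_0^\infty\min(1,150w^{-2})\,dw=2\sqrt{150}<25.$$

Together with (6), this gives (1) for $t+1$. ∎

## 5 Perturbation theorem

We now take $g(x)=a(x)+\xi_x$ for $x\in X$. Here $a:X\to[0,L]$ is arbitrary, and the $\xi_x$ are independent copies of a random variable $\xi$. For $L>0$ define $b$ and $\Lambda$ by

$$\mathbf E(\xi-b)^+=L/n,\qquad\Lambda=n\Pr(\xi>b).\tag{8}$$

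For $L=0$ put $\Lambda=0$. The number $b$ is the reservation price in the house selling problem with offers distributed as $\xi$ and cost $L/n$ per offer.

**Theorem 2.** *There are absolute constants $c,C>0$ with the following property. Let $n\ge2$ and $L\ge0$, and let $\xi$ have a log-concave density and $\mathbf E\xi\ge0$.*

*(a) For some chain on $n$ states and some $a:X\to[0,L]$,*

$$\mathbf ER\ge c(\log n+\Lambda).$$

*(b) For every chain on $n$ states, every $a:X\to[0,L]$ and every $s\ge0$,*

$$\Pr\big(R\ge C(\log n+\Lambda+s)\big)\le e^{-s}.$$

*Consequently the supremum of $\mathbf ER$ over all chains and all $a$ is of order $\log n+\Lambda$.*

*Remark 3:* The condition $\mathbf E\xi\ge0$ is used only to compare the rewards with $g(z_*)=0$. If $z_*$ is unreachable, it can be dropped by adding a constant to $\xi$.

In the following examples $L=1$ and $3/n\le\sigma\le1$.

*Example 2A:* For exponential noise with mean $\sigma$ we have $b=\sigma\log(n\sigma)$ and $\Lambda=1/\sigma$. The order is $\log n+1/\sigma$.

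*Example 2B:* For centered Gaussian noise with variance $\sigma^2$, the number $z=b/\sigma$ is positive. The usual tail estimates give $\mathbf E(\xi-b)^+\asymp\sigma e^{-z^2/2}(1+z)^{-2}$ and $\Pr(\xi>b)\asymp e^{-z^2/2}(1+z)^{-1}$. The order is $\log n+\sigma^{-1}\sqrt{\log(n\sigma)}$.

*Example 2C:* For noise uniform on $[0,\sigma]$ we have $\Lambda=\sqrt{2n/\sigma}$, and this is the order. So even noise as wide as the whole range of $a$ can leave order $\sqrt n$ rounds.

Part (a) is proved in Section 7. For part (b) we use the *premium* $u=v-g$. Let $\mathcal G$ be generated by $S^*$ and the rewards on $S^*$. Then $v$ is $\mathcal G$-measurable, and the following property holds whenever the rewards are independent.

(∗) *Given $\mathcal G$, the rewards $g(x)$, $x\notin S^*$, are independent, each having its original law conditioned on $g(x)<v(x)$.*

Indeed, let $S$ meet every recurrent class, and let $V(x)$ be the expected reward at the first visit to $S$. Then $S^*=S$ if and only if $TV\le g$ on $S$ and $g<V$ outside $S$. The function $V$ and the first condition depend only on the rewards on $S$. The second condition restricts each of the other rewards separately.

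A *grid* is an unbounded sequence $0=h_0<h_1<\cdots$ whose widths $d_j=h_{j+1}-h_j$ satisfy $d_{j+1}\le2d_j$. A state $x\notin S^*$ has *level* $j$ if $h_j\le u(x)<h_{j+1}$. Let $\pi_x(j)$ be the conditional probability of this event given $\mathcal G$.

**Lemma 2.** *There are absolute constants $c_0,C_0>0$ with the following property. Let the rewards be independent, and fix a grid and integers $J,t\ge2$. On the event that*

$$\pi_x(j+1)\le15\,\pi_x(j)\quad\text{for all }x\notin S^*\text{ and }j\ge0,\tag{9}$$

*we have*

$$\Pr(R\ge t\text{ and all levels lie in }[2,J]\mid\mathcal G)\le nC_0^Je^{-c_0t}.$$

We prove Lemma 2 in Section 6 and assume it for now.

*Proof of Theorem 2(b):* Put $p=\max(\Lambda,1)/n$. Since $R\le n$, we may assume $p\le1/2$. Let $f$, $F$ and $\bar F=1-F$ be the density, distribution function and tail of $\xi$. Both $F$ and $\bar F$ are log-concave (see Bagnoli and Bergstrom (2005)). So $f/\bar F$ is nondecreasing and $f/F$ is nonincreasing inside the support.

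Define $\beta$ by $\bar F(\beta)=p$, and put $\lambda=f(\beta)/p$. Then $\bar F(w)\le pe^{-\lambda(w-\beta)}$ for $w\ge\beta$. If $L>0$, then $b\ge\beta$ and $L/n=\int_b^\infty\bar F\le\bar F(b)/\lambda$. Also $\mathbf E\xi\le\beta+\int_\beta^\infty\bar F$. Thus

$$\lambda L\le np,\qquad\beta+p/\lambda\ge0.\tag{10}$$

*Step 1. A change of the noise.* For $\beta\le w'\le w$ we have $f(w)\le f(w')/F(w')\le2f(w')$. If $w\le\beta+1/\lambda$, take $w'=\beta$. Otherwise average over $w'\in[w-1/\lambda,w]$ to get $f(w)\le2\lambda\bar F(w-1/\lambda)$. In both cases $f(w)\le2e\,p\lambda e^{-\lambda(w-\beta)}$. Hence $f\le\hat f$, where

$$\hat f(w)=f(w)\quad(w\le\beta),\qquad\hat f(w)=6p\lambda e^{-\lambda(w-\beta)}\quad(w>\beta).$$

We have $\int\hat f=1+5p$ and $\hat f\le3\lambda$. Let $\widetilde{\Pr}$ correspond to noise with density $\hat f/(1+5p)$. For every event,

$$\Pr(\cdot)\le e^{5np}\,\widetilde{\Pr}(\cdot).\tag{11}$$

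In Steps 2 and 3 we work with the new noise.

Put $H(w)=-\log\bar F(w)$ for $w\le\beta$, and $H(w)=\log(1/p)+\lambda(w-\beta)$ for $w>\beta$. The function $H$ is nonnegative, nondecreasing, convex and $\lambda$-Lipschitz, and $\hat fe^H$ is nondecreasing.

*Step 2. The grid.* Fix an integer $m\ge np+\log n$, and put

$$\bar v=L+\beta+m/\lambda,\qquad\Phi(w)=H(\bar v-w).$$

The function $\Phi$ is nonnegative, nonincreasing and convex. By (10), $\bar v\ge0$ and $\Phi(0)\le2m$.

Let $d_0=e^{-m}/\lambda$. Let $d_{j+1}$ be the largest $d\le2d_j$ with $\Phi(h_{j+1})-\Phi(h_{j+1}+d)\le1$. Thus $\Phi$ drops by at most one on every cell, and convexity gives $d_{j+1}\ge d_j$. If the width fails to double, the drop is exactly one, which can happen at most $2m$ times. With $J=8m$ we therefore have

$$h_2\le3e^{-m}/\lambda,\qquad h_{J+1}\ge2^{6m}e^{-m}/\lambda>2nm/\lambda.\tag{12}$$

We claim that (9) holds on the $\mathcal G$-measurable event $\max v\le\bar v$. By (∗), the conditional density $\psi$ of $u(x)$ is proportional to $\hat f(\gamma-w)$, $w>0$, where $\gamma=v(x)-a(x)\le\bar v$. For $0<w'\le w$, monotonicity of $\hat fe^H$ and convexity of $H$ give

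$$\psi(w)\le\psi(w')\,e^{H(\gamma-w')-H(\gamma-w)}\le\psi(w')\,e^{\Phi(w')-\Phi(w)}.$$

For adjacent cells the last factor is at most $e^2$. Hence $\pi_x(j+1)\le2e^2\pi_x(j)\le15\pi_x(j)$.

*Step 3. The exceptional events.* Except with probability $3ne^{-m}$, all $\xi_x\le\beta+m/\lambda$, and then $\max v\le\bar v$.

To the left of $\beta$ we have $f/F\ge p\lambda\ge\lambda/n$. So, except with probability $ne^{-m}$, all $\xi_x\ge\beta-nm/\lambda$. When both bounds hold, $u\le L+(m+nm)/\lambda\le2nm/\lambda$, and all levels are at most $J$ by (12).

Small premiums are excluded by an isolation argument of the kind used by Beier and Vöcking (2006). Fix all rewards except $g(x)$. If $x\notin S^*$ for two values of $g(x)$, then neither optimal rule stops at $x$, so the two value functions coincide. The values of $g(x)$ for which $0<u(x)<h_2$ thus lie in an interval of length $h_2$. Since $\hat f\le3\lambda$, all levels are at least $2$ except with probability $9ne^{-m}$.

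*Step 4. Conclusion.* Lemma 2 and (11) give

$$\Pr(R\ge t)\le e^{5np}\big(13ne^{-m}+nC_0^{8m}e^{-c_0t}\big).$$

For $t=C_1m$, with a large absolute integer $C_1$, the right side is at most $14ne^{5np-m}$. Take $m=\lceil5np+\log(14n)+s\rceil$ and recall that $np\le\Lambda+1$. Part (b) follows. ∎

## 6 The proof of Lemma 2

We condition on $\mathcal G$ throughout, so the levels are independent by (∗). Attach to every $y\in X$ a trajectory $\omega_y$ started at $y$. These trajectories are independent of each other and of the rewards.

A *ladder* consists of states $y_1,\dots,y_{k+1}$ and sets $D_1,\dots,D_k$, where $k\ge1$. All the states involved must be distinct and lie outside $S^*$. Writing $j_i$ for the level of $y_i$, we require:

1. $2\le j_1<\dots<j_k\le J$ and $j_k-1\le j_{k+1}\le J$.
2. Every state of $D_i$ has level $j_i-1$ or $j_i$.
3. The trajectory $\omega_{y_i}$ visits all of $D_i\cup\{y_{i+1}\}$ before any state of level $j_i-2$.
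4. $\sum_i|D_i|\ge t-J$.

The existence of a ladder depends only on the trajectories and the levels.

**Proposition 3.** *If the rewards are such that $R\ge t$ and all levels lie in $[2,J]$, then a ladder exists with probability at least $8^{-J}$ over the trajectories.*

*Proof:* Put $e_s=v-v_s$. By Proposition 1, $0\le e_s\le u$, and $e_s=u$ on $S_s$. Moreover,

$$Te_{s-1}(z)\ge e_{s-1}(z)\quad\text{whenever }r(z)\ne s.\tag{13}$$

On $S^*$ this holds because $e_{s-1}=0$ there. Outside $S^*$ we have $Tv=v$. If $r(z)<s$, then $Tv_{s-1}(z)=v_{s-1}(z)$. If $r(z)>s$, then $Tv_{s-1}(z)\le g(z)=v_{s-1}(z)$.

Let $y$ have level $j$ and $2\le r(y)<\infty$, and write $(Z_i)=\omega_y$. Define the *marked moments* by $\theta_{r(y)}=0$ and

$$\theta_s=\min\{i>\theta_{s+1}:r(Z_i)=s\},\qquad s=r(y)-1,\dots,1.$$

These moments may be infinite. Put $U_i=e_{s-1}(Z_i)$ for $\theta_{s+1}\le i\le\theta_s$. At each marked moment this equals $u(Z_i)$, so the definition is consistent. By (13), the sequence $U$ stopped at $\theta_1$ is a bounded submartingale. Always $U_i\le u(Z_i)$.

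Stop at the first moment $\zeta$ at which one of the following occurs:

- the premium of the current state is less than $h_{j-1}$;
- the moment is marked and the current level exceeds $j$;
- the moment is $\theta_1$.

Since $h_{j-1}>0$, we have $\zeta\le\tau^*<\infty$. Call this piece of the trajectory *successful* if $u(Z_\zeta)\ge h_{j-1}$. In that case $\zeta$ is marked. Denote the level of $Z_\zeta$ by $j'$, so that $j'\ge j-1$. Optional stopping and the condition on the widths give

$$d_{j-1}\le u(y)-h_{j-1}\le E_y[h_{j'+1}-h_{j-1};\ \text{success}]\le d_{j-1}E_y[2^{j'-j+2};\ \text{success}].\tag{14}$$

After a successful piece with $r(Z_\zeta)>1$, repeat the construction from $Z_\zeta$, using the trajectory attached to that state. The values of $r$ decrease, so no trajectory is used twice. Let $Q(y)$ be the probability that a state with $r=1$ is reached through successful pieces, with $Q(y)=1$ if $r(y)=1$.

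We claim that $Q(y)\ge8^{j-J-1}$, and argue by induction on $r(y)$. After a successful piece, either $Q(Z_\zeta)=1$ and $j'\le J$, or $j'>j$ and $Q(Z_\zeta)\ge8^{j'-J-1}$. In both cases $Q(Z_\zeta)\ge2^{j'-j+2}\,8^{j-J-1}$. The claim follows from (14).

Since $R\ge t$, there is a state $y_1$ with $r(y_1)=t$. With probability at least $8^{-J}$, all pieces of the construction started at $y_1$ are successful. Let $y_2,\dots,y_{k+1}$ be their endpoints, and let $D_i$ consist of the states at the interior marked moments of the $i$-th piece. Conditions 1–3 hold by construction. The selected states have the distinct values $t,t-1,\dots,1$ of $r$. Since $k+1\le J$, condition 4 holds too. ∎

**Proposition 4.** *Assume (9). For any fixed trajectories, a ladder exists with probability at most $n(24\cdot15^3)^J(1+1/1350)^{J-t}$ over the levels.*

*Proof:* We use a counting argument by encoding, in the spirit of the proof of the switching lemma by Razborov (1995).

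Fix $y_1$ and the sequence $j_1,\dots,j_{k+1}$. There are at most $n4^J$ choices. Let $\mathcal A$ be the set of level configurations $\eta$ that admit a ladder with these data, and select one such ladder for each $\eta\in\mathcal A$. Give each state outside $S^*$ an independent auxiliary label, uniform on six values. A label consists of one of three *types* and a binary *flag*.

For $\eta\in\mathcal A$ and any subset $D\subset\bigcup_iD_i$, put $B_i=(D\cap D_i)\cup\{y_{i+1}\}$. Define a set $\Gamma(\eta,D)$ of labelled configurations as follows.

- Every state of $B_i$ receives the new level $j_i-2$.
- Its type records whether it is $y_{i+1}$, a state of $D_i$ of old level $j_i$, or a state of $D_i$ of old level $j_i-1$.
- Its flag is raised exactly when it is the last state of $B_i$ in the list of $\omega_{y_i}$.
- All other states keep their levels and have arbitrary labels.

The sets $\Gamma(\eta,D)$ are pairwise disjoint, because $(\eta,D)$ can be recovered from any member. Suppose that $y_i$ is known, as $y_1$ is. Read the list of $\omega_{y_i}$ and collect the states of new level $j_i-2$, up to and including the first flagged one among them. The numbers $j_1,\dots,j_k$ are distinct, so a state of this new level either belongs to $B_i$ or had that level originally. By condition 3, the collected states are exactly those of $B_i$. Their types identify $y_{i+1}$ and the set $D\cap D_i$, and together with the fixed data they give all the old levels.

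By (9), lowering one state by one level divides the probability of a configuration by at most $15$. The states $y_2,\dots,y_{k+1}$ are lowered by $j_{k+1}-j_1+2k\le3J$ levels in total. Each state of $D$ is lowered by at most two levels, and each prescribed label costs a factor $6$. Therefore

$$\Pr(\Gamma(\eta,D))\ge\Pr(\eta)\,(6\cdot15^3)^{-J}\,1350^{-|D|}.$$

Summing over $D$ and $\eta$, and using condition 4, we get

$$1\ge\Pr(\mathcal A)\,(6\cdot15^3)^{-J}(1+1/1350)^{t-J}.$$

The union bound over the fixed data completes the proof. ∎

*Proof of Lemma 2:* By Proposition 3, the probability in the lemma is at most $8^J$ times the probability, over both levels and trajectories, that a ladder exists. Proposition 4 gives the result with $C_0=200\cdot15^3$ and $c_0=\log(1+1/1350)$. ∎

## 7 The one-way walk (Example 3)

It remains to prove Theorem 2(a). Let $X=\{1,\dots,n\}$. The chain moves from $x$ to $x+1$ for $x<n$, and the state $n$ is absorbing. This is one of the generalized random walks for which Sonin proposed the parallel mode. Put $k=\lfloor n/2\rfloor$ and

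$$a(x)=2(k-x)L/n\quad(x\le k),\qquad a(x)=L\quad(x>k).$$

The use of a linear trend to produce many records follows Damerow et al. (2012), who obtained the order $\sqrt{n/\sigma}+\log n$ for the number of records under uniform noise.

Call $x\le k$ a *peak* if

(i) $g(x)>g(y)$ for all $y$ with $x<y\le k$, and

(ii) $g(x)<\max_{y>k}g(y)$.

By (ii), every peak is eventually removed. Let $x<y$ be peaks, both in $S_t$. The next state of $S_t$ after $x$ lies in $(x,y]$, and by (i) its reward is less than $g(x)$. Hence $x\in S_{t+1}$. It follows that $r(x)>r(y)$, so $R$ is at least the number of peaks.

Fix $x\le k$ and put $q=\bar F(\xi_x)$, which is uniform on $[0,1]$. Given $\xi_x$, the events (i) and (ii) are independent. Their probabilities are at least $(1-q)^{k-x}$ and $1-(1-q)^{n-k}$, respectively. Integrating over $q$ and summing over $x$ gives

$$\mathbf ER\ge\sum_{i=1}^k\Big(\frac1i-\frac1{i+n-k}\Big)\ge\frac12\log(k+1)\ge\frac14\log n.\tag{15}$$

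Now suppose that $\Lambda\ge1$, and consider $q\in(\Lambda/2n,\Lambda/n)$. Then $\xi_x\ge b$. By (8), the conditional probability that (i) fails is at most

$$\sum_{i\ge1}\bar F\Big(b+\frac{2iL}n\Big)\le\frac n{2L}\int_b^\infty\bar F(w)\,dw=\frac12.$$

The conditional probability of (ii) is at least $1-e^{-1/4}>1/5$. Since $k\ge n/3$,

$$\mathbf ER\ge k\cdot\frac\Lambda{2n}\cdot\frac12\cdot\frac15\ge\frac\Lambda{60}.$$

For $\Lambda<1$ the same bound follows from (15). Thus $\mathbf ER\ge(\log n+\Lambda)/64$ in all cases, which completes the proof of Theorem 2. ∎

Under the noise of Theorem 2, then, no Markov chain needs more rounds on average than a constant multiple of what this walk needs, whatever cycles it contains.
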